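# Example distributions on which LL grammars can be learned without queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every LL(1) grammar over a fixed alphabet can be learned from positive examples alone once its rule probabilities are randomly perturbed. The time is polynomial in the size of the grammar and the expected lengths of its nonterminals. The same holds for every LL($k$) grammar, with $k$ fixed, if each rule is perturbed separately in each bounded stack context. The learner returns an acceptor and a generator which approximate the distribution and never leave the target language. For simple deterministic grammars the alphabet need not be fixed, and the learner finds an exactly equivalent grammar when no rule is too rare.

**Keywords:** Learning from positive examples, Smoothed analysis, LL($k$) grammar, Simple deterministic language

## 1. Introduction

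The known polynomial time algorithms for simple deterministic languages need a teacher. Ishizaka (1990) uses membership queries and extended equivalence queries. Tajima et al. (2004) use membership queries and a representative sample. Tajima and Kikui (2014) replace the sample by random examples from a special distribution, keep the membership queries, and ask for less restrictive distributions.

Without queries, some restriction is necessary, because probabilistic deterministic finite automata already encode parity with noise (Kearns et al., 1994). Clark and Thollard (2004) learn these automata when the states are distinguishable and the expected lengths are bounded. Extensions to context-free grammars impose conditions that tie nonterminals to substrings and their contexts (Clark, 2006; Luque and Infante-Lopez, 2010; Shibata and Yoshinaka, 2016; Clark and Fijalkow, 2020). Other work treats restricted tree models (Hsu et al., 2012) or random grammars of uniform depth (Parley et al., 2026). To our knowledge, no published polynomial time result for positive examples covers all simple deterministic grammars.

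Here the rules are arbitrary, the examples are generated by the target grammar, and only the rule probabilities are perturbed, as in smoothed analysis (Spielman and Teng, 2004). We prove that, with high probability over the perturbation, no query is needed.

- Every LL(1) grammar over a fixed alphabet is learnable in polynomial time. So is every LL($k$) grammar after a refinement of polynomial size that keeps its derivation trees (Theorem 14). This reaches every level of the LL hierarchy (Rosenkrantz and Stearns, 1970).
- Every simple deterministic grammar is identified exactly, up to equivalence, in time that is also polynomial in the alphabet size and the inverse of the least appearance probability of a rule (Theorem 15).

The difficulty is that examples do not show where a constituent ends. We use the expected length of the rest of the sentence as a stack height that can be measured. With heights as addresses, the stack is the sum of everything written minus everything erased. Both the height and the top of the stack can then be found by linear regression. Linear equations for stack heights were used by Yokomori (2003) for very simple grammars, where each letter names its rule.

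## 2. Preliminaries

A *grammar* is $G=(N,\Sigma,P,\gamma_0)$, with nonterminals $N$, terminals $\Sigma$, rules $P$ and axiom $\gamma_0\in V^*$, where $V=N\cup\Sigma$. The axiom ends with a marker $\#\in\Sigma$ which occurs nowhere else. A usual grammar with start symbol $S$ has $\gamma_0=S\#$. Words of $L(G)$ are *sentences*, and $\lambda$ is the empty word. Vector norms are Euclidean and matrix norms are operator norms.

All nonterminals are reachable and generate some word. We assume that **every nonterminal has at least two rules**. This loses nothing, because a nonterminal with one rule can be replaced by its right side.

Let $\mathrm{FIRST}_k(\gamma)$ be the set of length $k$ prefixes of the words generated from $\gamma$, padded with $\#$. The grammar is *LL($k$)* if
$$\mathrm{FIRST}_k(\beta\gamma)\cap\mathrm{FIRST}_k(\beta'\gamma)=\emptyset$$
for every leftmost sentential form $uA\gamma$ and all distinct rules $A\to\beta$, $A\to\beta'$. It is a *simple deterministic grammar* (SDG for short) if the rules of each nonterminal begin with distinct terminals. An SDG is LL(1). Every grammar below is LL($k$) for some $k$.

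We regard a leftmost derivation as a run on a stack that starts as $\gamma_0$. An *operation* either expands the top nonterminal or matches and removes the top terminal. A *move* is a sequence of expansions followed by one match. For a sentence $w=a_1a_2\cdots$, let $u_t=a_1\cdots a_t$, and let $\gamma_t$ be the stack after $t$ moves.

**Lemma 1** *Let $G$ be LL($k$) and $K=|\Sigma|^k$. A move has at most $K$ operations, and a nonterminal has at most $K$ rules, of which at most one derives $\lambda$. The prefix $u_t$ determines the first $t-k+1$ moves.*

**Proof** The rules of the top nonterminal split $\mathrm{FIRST}_k$ of the stack into at least two disjoint nonempty parts. This gives both bounds. The parts of two rules deriving $\lambda$ would intersect. The expansions of move $s$ are determined by $\gamma_{s-1}$ and $a_s\cdots a_{s+k-1}$. ∎

A *probabilistic grammar* gives each rule $e$ a probability $p(e)>0$, with sum 1 for each nonterminal. Let $m(\gamma)$ be the expected length of the word generated from $\gamma\in V^*$. Then $m$ is additive, and $m(A)=\sum_\beta p(A\to\beta)m(\beta)$.

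The grammar is *$M$-bounded* if $|P|$, $|\Sigma|$, $m(\gamma_0)$, all $m(A)$ and all $1/p(e)$ are at most $M$. In that case $|V|\le2M$, every right side has $m(\beta)\le M^2$, and every $X\in V$ has $m(X)\ge1/M$ by Lemma 1.

Let $q(y\mid\gamma)$ be the probability that the first $|y|$ moves from $\gamma$ match $y$, and put $q(y)=q(y\mid\gamma_0)$. It is a finite sum of products of rule probabilities. For a random sentence $w$, the *law* and the *height* after $u_t$ are
$$\pi_t(a)=\frac{q(u_ta)}{q(u_t)},\qquad H_t=\mathbb E\bigl[\,|w|-t\mid u_t\bigr]=\mathbb E\bigl[m(\gamma_t)\mid u_t\bigr].$$
If $s=0$ or $s\le t-k+1$, then Lemma 1 gives
$$\frac{q(u_ty)}{q(u_t)}=\frac{q(a_{s+1}\cdots a_t\,y\mid\gamma_s)}{q(a_{s+1}\cdots a_t\mid\gamma_s)}.\tag{1}$$

**Definition 2** *A learner receives independent random sentences and nothing else. It learns within $\varepsilon$ if it outputs two polynomial time programs:*

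- *an acceptor, which accepts only sentences and accepts a random sentence with probability at least $1-\varepsilon$;*
- *a generator, which outputs only sentences and whose distribution is within total variation distance $\varepsilon$ of the target.*

Fix integers $r\ge0$ and $D\ge1$. The *observation* at position $t\ge1$ is $o_t=(\pi_{t-1},a_t)$, and it is blank for $t\le0$. The *window* at $t\ge1$ is $W_t=(o_{t-r},\dots,o_{t+r})$. The laws in these objects are not given to the learner. Put $\bar t=\max(t-r,0)$ and $y_t=a_{\bar t+1}\cdots a_t$. The *top* of a stack consists of its first $D$ symbols, or of all its symbols if it has fewer.

**Definition 3** *An $M$-bounded grammar is $(r,D,M)$-legible if the following hold, with the same functions for all sentences.*

- **(L1)** *A move has at most $D$ expansions, and $\pi_t$ is a function of $y_t$ and the top of $\gamma_{\bar t}$.*
- **(L2)** *Two laws are either equal or at distance at least $1/M$.*
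- **(L3)** *$H_t-H_{t-1}$ is a function of $o_t$.*
- **(L4)** *If $t+r\le|w|$, then $W_t$ determines the number $H_{t-1}-m(\gamma_{t-1})$, and words $\alpha,\beta$ such that $\gamma_{t-1}=\alpha\rho$ and $\gamma_t=\beta\rho$ for some $\rho$.*

By (L1) there are at most $(3M)^{r+D}$ laws, so there are polynomially many observations and windows. Sections 3 and 4 show how to learn legible grammars. Section 5 shows that random weights make a grammar legible.

## 3. Linear descriptions of the stack

Let $G$ be $(r,D,M)$-legible. Fix a length limit $T$ and put $B=2DM^3T$. Degrees of polynomial bounds may depend on $r$ and $D$.

**Lemma 4** *For $t\le T$ we have $m(\gamma_t)\le B$, $|\gamma_t|\le MB$, $0\le H_t\le B$ and $\mathbb E[(|w|-t)^2\mid u_t]\le2B^2$.*

**Proof** A move increases $m$ by at most $DM^2$, which gives the first three bounds. Now condition on the first $t$ moves. The number of further matches plus $m$ of the stack is a martingale that starts at $m(\gamma_t)$ and ends at $|w|-t$. An expansion of $A$ has conditional variance at most $\sum_\beta p(A\to\beta)m(\beta)^2\le M^3$. The expected number of further expansions is at most $Dm(\gamma_t)$. So the second moment is at most $B^2+DM^3B\le2B^2$. ∎

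Let $\Psi_t$ be the vector consisting of a constant 1 and the number of occurrences of each observation among $o_1,\dots,o_t$. By (L3) and Lemma 4 there is a row vector $\Theta_1$, with entries in $[-B,B]$, such that
$$H_t=\Theta_1\Psi_t\qquad(t\le T).\tag{2}$$

Next we describe the law. Put $g_0=0$ and $g_s=H_{s-1}$ for $s\ge1$, and let $W_0$ be a special window.

**Definition 5** *Given an integer $E$ and estimates $\hat g_s$ of $g_s$, the power sums at time $t$ are*
$$S(W,j)=\sum_{0\le s\le\bar t,\ W_s=W}(\hat g_s-\hat g_{\bar t})^j\qquad(0\le j\le2E).$$
*The vector $\Phi_t$ has one block for each possible value of $(W_{\bar t},y_t)$. The block of the actual value lists all products of at most $D$ power sums. The other blocks are zero.*

The vector $\Phi_t$ uses only $o_1,\dots,o_t$ and estimates of earlier heights.

**Lemma 6** *For $0<\zeta<1$, put*
$$\xi=\frac{\zeta}{(6M^2B)^D},\qquad E=\Bigl\lceil(3BM)^2\ln\frac{2MB}{\xi}\Bigr\rceil,\qquad\chi=\frac{\xi}{12MTE}.$$
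*There is a matrix $\Theta_2$ such that $\|\Theta_2\Phi_t-\pi_t\|\le\zeta$ whenever $t<\min(T,|w|)$ and all $|\hat g_s-g_s|\le\chi$. The dimension of $\Phi_t$ is at most $\mathrm{poly}(M,T)E^D$, and $\|\Phi_t\|,\|\Theta_2\|\le2^{\mathrm{poly}(M,T)E}$.*

**Proof** The *level* of $X_i$ in a stack $X_1\cdots X_j$ is $m(X_i\cdots X_j)$. It does not change while the symbol stays on the stack. Levels in one stack differ by at least $1/M$.

Regard the axiom as written by move 0. By (L4), move $s$ erases the symbols of $\alpha$ and writes those of $\beta$. Each of them has level $g_s+c$, where $c$ depends only on $W_s$ and on its place in $\alpha$ or $\beta$. Likewise $m(\gamma_{\bar t})=g_{\bar t}+c'$, where $c'$ depends only on $W_{\bar t}$. Here $|c|,|c'|\le B$.

Let $f(x)=(1-x^2/(9B^2))^E$. On $[-3B,3B]$ we have $0\le f\le f(0)=1$ and $|f'|\le2E/(3B)$. If moreover $|x|\ge1/M$, then $f(x)\le\xi/(2MB)$. For $X\in V$ and $0\le v\le DM$, define
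$$F(X,v)=\sum_{\text{occurrences of }X\text{ in }\gamma_{\bar t}}f\bigl(\text{level}-m(\gamma_{\bar t})+v\bigr).$$
Always $0\le F\le MB$. If $v$ is the value of $m$ on the first $i-1$ symbols of $\gamma_{\bar t}$, then $F(X,v)$ is within $\xi/2$ of the indicator that the $i$-th symbol is $X$.

An erased symbol is written and erased at the same level. Therefore
$$F(X,v)=\sum_{s=0}^{\bar t}\ \sum\pm f(g_s-g_{\bar t}+c-c'+v),\tag{3}$$
where the inner sum runs over the copies of $X$ written ($+$) or erased ($-$) by move $s$.

Let $\hat F$ be (3) with $\hat g$ in place of $g$. There are at most $2MBT$ terms, and all arguments lie in $[-3B,3B]$. Hence
$$|\hat F-F|\le2MBT\cdot\frac{2E}{3B}\cdot2\chi\le\frac\xi2 .$$
Expanding $f$ shows that $\hat F$ is a linear combination of the power sums. Its coefficients depend only on $X$, $v$ and $W_{\bar t}$, and have absolute value at most $2MB\cdot5^E$.

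For a possible top $\tau=X_1\cdots X_j$, put
$$I_\tau=\prod_{i=1}^j\hat F\bigl(X_i,m(X_1\cdots X_{i-1})\bigr).$$
If $\tau$ is the top of $\gamma_{\bar t}$, then $|I_\tau-1|\le2^D\xi$. Otherwise the two tops have a first differing symbol, because a top shorter than $D$ ends with $\#$. The factor at that place has absolute value at most $\xi$, so $|I_\tau|\le(2MB)^D\xi$.

Let $\pi(y,\tau)$ be the law given by (L1), or zero if the pair never occurs. There are at most $(3M)^D$ tops, so $\sum_\tau\pi(y_t,\tau)I_\tau$ is within $\zeta$ of $\pi_t$. This sum is linear in $\Phi_t$. The size bounds follow from Definition 5 and the bound on the coefficients. ∎

## 4. Learning via positive examples

The vectors $\Psi_t$ and $\Phi_t$ depend on earlier predictions, so one wrong observation could spoil all later ones. We therefore use a regression which declines to predict when it has too little data. This idea is due to Strehl and Littman (2007), and the determinant argument is standard (Lai and Wei, 1982). We prove the form that we need.

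An *estimator* with parameters $R\ge1$ and $0<\kappa\le1$ stores pairs $(x_i,Y_i)$, where $x_i\in\mathbb R^d$ and $\|x_i\|\le R$. After $n$ pairs, let
$$C_n=R^{-2}I+\sum_{i\le n}x_ix_i^\top .$$
A vector $x$ is *familiar* if $x^\top C_n^{-1}x\le\kappa^2$. Its *prediction* is then $\sum_iY_ix_i^\top C_n^{-1}x$. Only unfamiliar vectors are stored. Put $\Delta=2d\ln(8dR^4/\kappa^2)$.

**Lemma 7** *At most $2\Delta/\kappa^2$ pairs are stored.*

*Suppose that $x_i$ is chosen before $Y_i$ is seen and that, given everything seen until then, $Y_i$ has mean $\bar Y_i$ and $\mathbb E\|Y_i-\bar Y_i\|^2\le b^2$. Then the following holds with probability at least $1-\delta$, simultaneously for all $n$, $\Theta$, $\zeta$ and $x$. If $\|\Theta\|\le R$, if $\|\bar Y_i-\Theta x_i\|\le\zeta$ for all $i\le n$, and if $x$ is familiar, then the prediction differs from $\Theta x$ by at most*
$$\kappa+\kappa b\sqrt{\Delta/\delta}+\zeta\sqrt{2\Delta}.$$

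**Proof** Let $L_n=\ln(\det C_n/\det C_0)$. Storing a pair multiplies the determinant by more than $1+\kappa^2$. We also have $\ln n\le n\kappa^2/(4d)+\ln(4d/\kappa^2)$. Thus, for $n\ge1$,
$$n\kappa^2/2\le L_n\le d\ln(2nR^4)\le\Delta/2+n\kappa^2/4.$$
Hence $n\le2\Delta/\kappa^2$ and $L_n\le\Delta$.

Let $U_n=\sum_{i\le n}x_i(Y_i-\bar Y_i)^\top$ and $J_n=\mathrm{tr}(U_n^\top C_n^{-1}U_n)$. The conditional mean of $J_n$ is at most $J_{n-1}+b^2x_n^\top C_n^{-1}x_n$, and
$$x_n^\top C_n^{-1}x_n=1-\frac{\det C_{n-1}}{\det C_n}\le L_n-L_{n-1}.$$
So $J_n+b^2(\Delta-L_n)$, kept constant after the last pair, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$ every $J_n$ is at most $b^2\Delta/\delta$.

The prediction minus $\Theta x$ equals
$$-R^{-2}\Theta C_n^{-1}x+U_n^\top C_n^{-1}x+\sum_i(\bar Y_i-\Theta x_i)\,x_i^\top C_n^{-1}x .$$
The first term has norm at most $\kappa$, and the second at most $\kappa\sqrt{J_n}$. Since $\sum_i(x_i^\top C_n^{-1}x)^2\le\kappa^2$, the third has norm at most $\zeta\kappa\sqrt n\le\zeta\sqrt{2\Delta}$. ∎

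The learner keeps a height estimator, a law estimator, a list of approximate laws called *prototypes*, and a set $O$ of observations. All are empty at first. In observations and windows, a law is represented by the index of its prototype. The learner aborts if the list exceeds $(3M)^{r+D}$ entries.

---

**Algorithm 1:** reading an example $w$

For $t=0,1,\dots,T-1$:

1. If $\Psi_t$ is unfamiliar to the height estimator, store $(\Psi_t,|w|-t)$ and stop. Otherwise let $\hat H_t$ be the prediction, rounded to a multiple of $\chi/2$ and clipped to $[0,B]$.
2. Form $\Phi_t$ with $\hat g_0=0$ and $\hat g_s=\hat H_{s-1}$. If it is unfamiliar to the law estimator, store it with the indicator vector of $a_{t+1}$ and stop. Otherwise let $\hat\pi$ be the prediction.
3. If no prototype is within $1/(2M)$ of $\hat\pi$, add $\hat\pi$ to the list and stop. Otherwise let $i$ be the index of such a prototype.
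4. Read $a_{t+1}$ and put $o_{t+1}=(i,a_{t+1})$. If $o_{t+1}\notin O$, add it to $O$ and stop.
5. If $a_{t+1}=\#$, accept.

---

Each stop in steps 1–4 is an *update*. The *frozen reader* runs Algorithm 1 without changing its data. It rejects where an update would occur, and it accepts only if step 5 is reached with $\#$ as the last letter of its input.

**Theorem 8** *Fix $r$ and $D$. Given $M$, $\varepsilon$ and $\delta$, every $(r,D,M)$-legible grammar can be learned within $\varepsilon$, with probability at least $1-\delta$, in time polynomial in $M$, $1/\varepsilon$ and $1/\delta$. On every word it accepts, the acceptor also finds the observations, up to renaming of laws, and the heights, within $1/10$.*

**Proof** Put $T=\lceil4M/\varepsilon\rceil$ and $\eta=\varepsilon/(8MT)$. We apply Lemma 7 to both estimators with failure probability $\delta/3$.

*Parameters.* For the law estimator take $b=1$ and $\kappa=\zeta$, with $d$ and $R$ from Lemma 6. Then $\Delta\le\mathrm{poly}(M,T)(1+\ln(1/\zeta))^{D+1}$. So some inverse polynomial $\zeta$ makes the bound of Lemma 7, plus $\zeta$, at most $\eta$. This fixes $E$ and $\chi$. For the height estimator, (2) is exact and we may take $b=2B$. Some inverse polynomial $\kappa$ then makes its error at most $\chi/2$.

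*Correctness.* The decision to store a vector at position $t$ depends only on earlier examples and on $u_t$. Afterwards the example is abandoned. So the stored response has conditional mean $H_t$ or $\pi_t$, whether or not the earlier predictions were right. Thus Lemma 7 applies. Assume that both of its conclusions hold.

We claim that all heights are estimated within $\chi$, all laws are estimated within $\eta$, and distinct prototypes stand for distinct laws, each correctly recognized. We use induction over the execution. If the claim has held so far, all stored vectors and the current vector were built from correct observations and accurate heights. So they satisfy (2) or Lemma 6, with coordinates named by the current prototypes. By Lemma 7 the next prediction is accurate. Two estimates of one law are within $2\eta\le1/(4M)$ of each other. Estimates of different laws are at least $3/(4M)$ apart by (L2). Hence step 3 is correct.

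The same induction applies to the frozen reader on an arbitrary word. A pair $(i,a)\in O$ has occurred in an example, so $a$ has positive probability under law $i$. Every prefix that passes step 4 therefore has positive probability, and only sentences are accepted.

*Stopping.* By Lemma 7, the number of updates is at most a known polynomial $n_1$. As in Angluin (1987), we stop after a long enough run without an update, namely $\lceil(4/\varepsilon)\ln(3(n_1+1)/\delta)\rceil$ examples. The data take at most $n_1+1$ successive values. So, except with probability $\delta/3$, the final probability of an update is at most $\varepsilon/4$. Also $\Pr(|w|>T)\le\varepsilon/4$. The frozen reader thus accepts a random sentence with probability at least $1-\varepsilon/2$.

*The generator.* Run the frozen reader on letters drawn as follows. At prototype $\hat\pi$ with index $i$, draw each $a$ with $(i,a)\in O$ with probability $\max(\hat\pi(a)-\eta,0)$. With the remaining probability, or on rejection, output the first training example instead. Each of these letter probabilities lies between $\pi_t(a)-2\eta$ and $\pi_t(a)$. Coupling letter by letter bounds the total variation distance by $\varepsilon/2+2\eta MT\le\varepsilon$.

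All computation is rational linear algebra of polynomial dimension and bit length. ∎

## 5. Example distributions obtained from random weights

**Definition 9** *A grammar has $\varphi$-random weights if its rules $e$ have independent weights $z_e\in[0,1]$, each with density at most $\varphi$. The probability $p(e)$ is $z_e$ divided by the total weight of the rules with the same left side.*

Uniform weights have $\varphi=1$. Weights chosen by an adversary and then blurred uniformly over intervals of length $1/\varphi$ are also covered.

A law is the value of a vector of rational functions of the weights, which we call its *formula*. Fix $k$, $\Sigma$ and $r\ge k-1$. By (1) and Lemma 1, condition (L1) holds with $D=(r+1)K$, even for formulas. For an SDG it holds with $r=0$ and $D=1$ over any alphabet.

**Lemma 10** *Let $G$ have $n$ rules and $\varphi$-random weights. There is $M_0=\mathrm{poly}(n,|\Sigma|,\varphi,1/\delta)$ such that, with probability at least $1-\delta$, all $p(e)\ge1/M_0$ and laws with different formulas are at distance at least $1/M_0$.*

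**Proof** Let $h$ be a nonzero integer polynomial in the weights, of degree at most $c$, and let $0<x\le1$. We claim that
$$\Pr(|h|<x^c)\le2c\varphi x.\tag{4}$$
Regard $h$ as a polynomial of degree $j$ in one variable, with leading coefficient $h_1$, and fix the other variables. Then $|h|\ge|h_1|x^j$ unless the variable is within $x$ of a root. That has probability at most $2j\varphi x$. Repeat the argument with $h_1$. The exponents sum to at most $c$ and the last coefficient is a nonzero integer, which proves (4).

By (1), two different formulas differ at some letter by $q_1/q_2-q_3/q_4$, where $0<q_2,q_4\le1$. Each $q_i$ is a sum of boundedly many products of boundedly many rule probabilities. For a constant $c$, multiplying $q_1q_4-q_2q_3$ by at most $c$ total weights gives a nonzero integer polynomial of degree at most $c$. For SDGs, $c$ does not depend on the alphabet.

Each total weight is at most $n$. By (4), the two laws are at distance at least $(x/n)^c$, except with probability $2c\varphi x$. Moreover $p(e)\ge x/n$, except with probability $\varphi x$. There are polynomially many formulas, so a union bound finishes the proof. ∎

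On the event of Lemma 10, a law determines its formula. The learner never computes formulas. We use them only to prove that the functions required by (L3) and (L4) exist. In the next three lemmas, assume that this event occurs and that $m$ is finite.

**Lemma 11** *Condition (L3) holds.*

**Proof** For $e=(A\to\beta)$, put $\iota_e=m(\beta)-m(A)$, evaluated at the actual weights. Let $\partial$ denote the derivative $\sum_e\iota_ez_e\,\partial/\partial z_e$ at those weights. The sum of $p(e)\iota_e$ over the rules of each nonterminal is zero, so $\partial\ln p(e)=\iota_e$.

Consider a run of $t$ moves that ends with stack $\gamma$, and let $p_{\rm run}$ be the product of its rule probabilities. Then
$$\partial\ln p_{\rm run}=t+m(\gamma)-m(\gamma_0).\tag{5}$$
Averaging over the runs that match $u_t$ gives
$$\partial\ln q(u_t)=t+H_t-m(\gamma_0).\tag{6}$$
Hence $H_t-H_{t-1}=\partial\ln\pi_{t-1}(a_t)-1$, which depends only on the formula and the letter. ∎

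Write $\mathrm{ord}_e$ for the exponent of the factor $z_e$ in a rational function. A total weight is a sum of at least two variables, so its order is zero. Sums over runs have no cancellation. Thus $\mathrm{ord}_e\,q(y\mid\gamma)$ is the least number of uses of $e$ in a run from $\gamma$ that matches $y$.

The words $\alpha,\beta$ of (L4) are determined by the sequence of rules in the move and the matched letter. So it is enough to find this sequence and the number $H_{t-1}-m(\gamma_{t-1})$.

**Lemma 12** *If $G$ is LL(1), then (L4) holds with $r=0$.*

**Proof** The prefix determines the stack, so $H_{t-1}=m(\gamma_{t-1})$. The possible moves from $\gamma_{t-1}$ form a finite tree. Its inner nodes are labelled by nonterminals, its edges by rules, and its leaves by distinct letters.

No nonterminal $A$ labels two nodes. Indeed, let $a$ be the first letter of a nonempty word generated by $A$. From every node labelled $A$, the leaf $a$ is reached by a derivation from $A$ alone. Two such nodes would lie on the one path to this leaf. Then $A$ would be left recursive and the tree would be infinite.

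It follows that the leaves below an edge $e$ are exactly the letters $a$ with $\pi_{t-1}(a)\ne0$ and $\mathrm{ord}_e\,\pi_{t-1}(a)=1$. The rules of the move are those whose set of leaves contains $a_t$. These sets decrease strictly along the path, which gives the order. ∎

For larger $k$ there is an obstacle. With $A\to a\mid aa$, the stacks $aAb$ and $Aab$ generate the same distribution for all weights, so the laws need not show where $A$ begins. We remove it by letting the weights depend on a bounded context, in the manner of parent annotation (Johnson, 1998).

Let $G$ be LL($k$). Put $\Lambda=9kK$, and let $\mu$ be one more than $2\Lambda$ times the greatest length of a right side. The *context* of a stack records its length modulo $\mu$, and its first $3\Lambda$ symbols together with their depths in the derivation tree modulo $\mu$.

The *refinement* $G^\sharp$ labels each occurrence of a nonterminal with the context of the stack at the moment it is expanded. A label and a rule determine the labels of the children. So $G^\sharp$ is an LL($k$) grammar with the same derivation trees up to labels. For fixed $k$ and $\Sigma$, its size is polynomial in that of $G$. Copying rule probabilities from $G$ to $G^\sharp$ leaves the distribution unchanged, and $\varphi$-random weights on $G^\sharp$ perturb the copies independently.

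**Lemma 13** *For $G^\sharp$, condition (L4) holds with $r=4k$.*

**Proof** We proceed in four steps.

*Step 1: labels determine local order.* Suppose a run expands a labelled nonterminal $A$ and, between 1 and $\Lambda$ operations later, expands $A'$. We claim that $A\ne A'$, and that no run expands $A$ within $\Lambda$ operations after $A'$.

Otherwise, perform the first sequence of operations and then the second, which is empty if $A=A'$. This is possible because the label $A'$ fixes all symbols that the second sequence touches. The final stack agrees with the initial one in its length modulo $\mu$, and in its first $2\Lambda$ symbols and their depths modulo $\mu$. By the choice of $\mu$, the lengths are equal.

Consider the lowest symbol of the initial stack that was removed. It is among the first $2\Lambda$. Its place is now held by a proper descendant, whose depth is greater by a number between 1 and $2\Lambda<\mu$. This is a contradiction.

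*Step 2: the window determines the nearby rules.* Say that $e$ is *announced* at $i$ if $\mathrm{ord}_e\,\pi_{i-1}(a_i)>0$. Let $c_i$ be the number of uses of $e$ in the first $i$ moves, with $c_i=0$ for $i\le0$. By Lemma 1,
$$c_{i-k+1}\le\mathrm{ord}_e\,q(u_i)\le c_i.$$
So a rule announced at $i$ is used in one of the moves $i-k+1,\dots,i$. A rule used in move $s$ is announced at one of $s,\dots,s+k-1$.

Take two parses with the same window, and number positions so that it is centred at $t$ in both. If the window contains blanks, the numberings already agree. Let $\mathcal R$ be the set of rules announced in the window. In both parses, $\mathcal R$ contains all rules of moves $t-4k,\dots,t+3k$, and all its members are used in moves $t-5k+1,\dots,t+4k$. These moves have at most $\Lambda$ operations. By Step 1, the members of $\mathcal R$ have distinct left sides, and each is used there once, in the same order in both parses.

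*Step 3: the window determines their positions.* Let $e$ be used in move $s\in[t-2k,t]$ of the first parse. By Step 2 it is used in a move $s'$ of the second, where $|s-s'|<k$.

In each parse, list the rules from $e$ until $k$ more letters have been matched. Both lists consist of consecutive members of $\mathcal R$, so one is a prefix of the other. The left side $A$ of $e$ fixes the first $kK$ symbols of the stack, apart from their labels. The shorter list therefore produces the same $k$ letters in both parses:
$$a_s\cdots a_{s+k-1}=a_{s'}\cdots a_{s'+k-1}.$$
Let $j\in[1,k]$ be the least number of these letters that excludes all other rules of $A$. It is the same in both parses.

To *force* a rule means to set the weights of the other rules of its left side to zero. Put $t_0=\max(t-4k,0)$ and $t_1=\max(t-3k,0)$. For $t_1\le i\le t+2k$, the window determines the rational function
$$\prod_{l=t_1+1}^{i}\pi_{l-1}(a_l)=\frac{q(a_{t_0+1}\cdots a_i\mid\gamma_{t_0})}{q(a_{t_0+1}\cdots a_{t_1}\mid\gamma_{t_0})}.$$
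Force all members of $\mathcal R$ that precede $e$. In the first parse, the run from $\gamma_{t_0}$ becomes deterministic until it reaches the stack $A\rho$ at which $e$ is used. The function thus becomes 1 for $i<s$, and $q(a_s\cdots a_i\mid A\rho)$ for $i\ge s$.

By Step 1, the runs counted by the latter expression expand no forced nonterminal and expand $A$ only once. So the least $i$ for which the function has positive $\mathrm{ord}_e$ is $s+j-1$. Computed in the second parse, the same number is $s'+j-1$. Hence $s=s'$. By symmetry, the two parses have the same moves $t-2k,\dots,t$.

*Step 4: the window determines $H_{t-1}-m(\gamma_{t-1})$.* Let $Z_i$ be the rational function $q(u_i)$ divided by the product of the rule probabilities in the first $i$ moves. By (5) and (6),
$$H_{t-1}-m(\gamma_{t-1})=\partial\ln Z_{t-1}.$$
Put $s=\max(t-k,0)$. The window and Step 3 determine $Z_{t-1}/Z_s$ and the rules of moves $s-k+2,\dots,s$. Force these rules.

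Any other run that matches $u_s$ first deviates in one of these moves, so $Z_s$ becomes 1. All runs that match $u_{t-1}$ share their first $s$ moves. So $Z_{t-1}$ involves only nonterminals that they expand in moves $s+1,\dots,t-1$, and by Step 1 none of these is forced. Forcing therefore turns $Z_{t-1}/Z_s$ into $Z_{t-1}$, which is thus determined by the window. ∎

**Theorem 14** *Fix $k$ and $\Sigma$. Let $G$ be any LL(1) grammar, or the refinement of any LL($k$) grammar. Let it have at most $n$ rules and $\varphi$-random weights. With probability at least $1-\delta$ over the weights, the following holds.*

*If $m(\gamma_0)$ and all $m(A)$ are at most $\ell$, then a learner given $n,\ell,\varphi,\varepsilon,\delta$ learns $G$ within $\varepsilon$ from positive examples, with probability at least $1-\delta$. Its time is polynomial in $n$, $\ell$, $\varphi$, $1/\varepsilon$ and $1/\delta$.*

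*For SDGs the alphabet need not be fixed, and the time is also polynomial in $|\Sigma|$.*

**Proof** Put $M=\max(n,|\Sigma|,\ell,M_0)$. On the event of Lemma 10, the grammar is $M$-bounded and satisfies (L1) and (L2). Lemma 11 gives (L3), and Lemma 12 or 13 gives (L4). Now apply Theorem 8. ∎

The assumption on expected lengths is of the kind made by Clark and Thollard (2004), and small perturbations preserve it. To see this, let $\nu(X)$ be the expected number of symbols in a derivation tree of $X$, extended additively to words. Lemma 1 gives $\nu(X)\le\nu_0=K(\ell+1)$. If $p'\le(1+1/(2\nu_0))p$, then
$$1+\sum_\beta p'(A\to\beta)\,2\nu(\beta)\le2\nu(A).$$
By induction on the depth of the tree, the expected lengths of nonterminals under $p'$ are at most $2\nu_0$.

## 6. Exact identification of simple deterministic languages

Following Tajima and Kikui (2014), the *appearance probability* of a rule is the probability that the derivation of an example uses it. Enough examples form a representative sample, and the frozen reader can take the place of membership queries. Testing substrings in the contexts of examples goes back to Ishizaka (1990). The new nonterminals will stand for left factors of the old ones, as in the prime normal form of Bastien et al. (2006).

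**Theorem 15** *Let $G$ be an SDG as in Theorem 14, with weights in the event of Lemma 10 and expected lengths at most $\ell$. Suppose every rule has appearance probability at least a given $\theta>0$. From positive examples alone, a learner outputs an SDG $G'$ with $L(G')=L(G)$, with probability at least $1-\delta$. Its time is polynomial in $n$, $|\Sigma|$, $\ell$, $\varphi$, $1/\theta$ and $1/\delta$.*

**Proof** Here $H_t=m(\gamma_t)$, and $m(X)\ge1$ for all $X$. Different top symbols have different formulas. So the frozen reader labels each position $s$ of an accepted word with the first symbol of $\gamma_{s-1}$, up to renaming. We regard a terminal $a$ as having the single rule $a\to a$, and we put $\hat H_{|w|}=0$.

*The sample.* Put
$$n_2=2\lceil\theta^{-1}\ln(8M/\delta)\rceil,\qquad T_1=\lceil4n_2M/\delta\rceil,\qquad\varepsilon=\frac{\delta}{8n_2^2T_1^2}.$$
Train the reader with accuracy $\varepsilon$ and failure probability $\delta/4$. Then draw $n_2$ new examples. Except with probability $\delta/2$, all have length at most $T_1$ and every rule is used in both halves of the sample.

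A *site* is a position in one of these examples, and its *symbol* is its label. Its *true segment* is the substring derived from that symbol.

Fix two different examples and a position in each. If the two symbols agree, replace the first true segment by the second. The context in the first example and the subtree in the second are independent, so any given sentence $w$ arises in this way with probability at most $\Pr(w)$. The probability that the resulting word exists and is rejected is therefore at most $\varepsilon$. Except with probability $\delta/4$, the reader accepts all the examples and all such words for positions up to $T_1$. Assume that none of these failures occurs.

*Segments.* Keep a threshold $c_X$ for each symbol, initially $1/4$. The *segment* of a site $s$ with symbol $X$ ends at the first $t\ge s$ with $\hat H_{s-1}-\hat H_t\ge c_X$.

The true drop in height is at most $m(X)-1$ before the end of the true segment, and it is $m(X)$ at that end. Heights are accurate within $1/10$. Hence, if $c_X\le m(X)-1/2$, every segment of $X$ is a prefix of the true segment. If also $c_X\ge m(X)-3/4$, the two are equal.

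As long as one of the following conditions holds for some $X$, add $1/4$ to $c_X$.

**Condition 1.** Two sites with symbol $X$ in different examples have segments $x$ and $x'$, the first example is $uxv$, and the reader either rejects $ux'v$ or changes the labels on $v$.

**Condition 2.** A segment starts inside a segment of $X$ and ends beyond it.

Suppose that all segments are prefixes of true segments. If those of $X$ are true segments, then neither condition holds for $X$. So $c_X$ increases only when $c_X<m(X)-3/4$. The inequalities $c_X\le m(X)-1/2$ are therefore preserved, and the procedure ends after $O(M^2)$ increases.

*The grammar.* A segment of $X$ replaces $X$ on the stack by some word and touches nothing below it. A labelled suffix of a sentence determines the stack from which it is read, as we see by undoing its rules from the end. Condition 1 now fails, and each symbol that occurs does so in two examples. It follows that all segments of $X$ leave the same word $\sigma_X$.

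Condition 2 also fails. So a segment of $X$ consists of its first letter $a$ followed by consecutive segments, with symbols $X_1,\dots,X_j$ say. For each pair $(X,a)$, choose one site and give $G'$ the rule
$$[X]\to a[X_1]\cdots[X_j].$$
The axiom of $G'$ is obtained by cutting the first example into consecutive segments.

*Equivalence.* Let $[X]$ act on stacks of $G$ as the partial map $X\rho\mapsto\sigma_X\rho$, and let words act from left to right. By construction, the axiom of $G'$ sends $\gamma_0$ to $\lambda$. If $X\to a\beta$ is a rule of $G$, then the corresponding word $[X_1]\cdots[X_j]$ sends $\beta$ to $\sigma_X$.

Run both grammars on the same input. We claim that the stack of $G'$ always sends the stack of $G$ to $\lambda$. If this holds, then either both stacks are empty, or they have the forms $[X]\rho'$ and $X\rho$. In the second case they allow the same next letters, since every rule was sampled. After the letter $a$ they become $[X_1]\cdots[X_j]\rho'$ and $\beta\rho$. The former sends the latter first to $\sigma_X\rho$ and then to $\lambda$. This proves the claim, and so $L(G')=L(G)$. ∎

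The symbol $[\#]$ occurs only at the end of the new axiom. To obtain a grammar with a start symbol and no marker, delete $[\#]$. Then give a new start symbol the rules of the first symbol of the axiom, each followed by the rest of the axiom.

## 7. Conclusion

We have shown that learning top-down deterministic languages needs no queries on distributions generated with randomly perturbed rule probabilities. Positive examples suffice for every LL(1) grammar and for the refinement of every LL($k$) grammar. For simple deterministic languages they yield an exactly correct grammar.

Three questions remain. The degree of our polynomial depends on $k$ and $|\Sigma|$, except for SDGs. For $k\ge2$ we do not know whether the refinement can be omitted. Finally, outside the simple deterministic case our hypothesis is a pair of programs, and we do not know how to turn it into an exactly equivalent grammar.
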